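# A Short Proof That Quantized Innovation-Based Consensus Is Protected Against Running-Sum Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consensus network whose agents exchange quantized state increments. Adversaries intercept each message with probability $\gamma$ and add up what they intercept. Maity and Tsiotras showed that this scheme is $(1-\gamma)^2$-*protected*. We prove their theorem in two steps by conditioning on the first interception, without computing the variance of the error. The proof covers every deterministic quantizer and bit-rate, and it needs only that each later interception be independent of the first. The quantized initial state must be nonzero, and this condition is necessary. Separately, we show that the original quantizer can fail to reach consensus, and we give one that succeeds under an explicit rate condition.

## I. Introduction

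In a consensus protocol, agents reach agreement by repeatedly exchanging messages with their neighbors. In practice, each message has only a few bits, and an outsider may overhear it. If the messages are the states themselves, one late interception reveals the agreed value. If they are increments of the states, a missed message leaves a lasting error in the outsider's running total. We give a short proof of a quantitative form of this observation.

### A. Previous Work

Tsiamis, Gatsis and Pappas [2] used differences of states to obtain secrecy in remote estimation. They showed that a single packet missed by the eavesdropper can be decisive.

Maity and Tsiotras [1] applied this idea to consensus through their bit-rate constrained innovation-communication consensus (BICC) algorithm. Their main result [1, Thm. 7] states that BICC is $(1-\gamma)^2$-protected. The proof derives coupled recursions for the mean and the second-moment matrix of the error, solves the first, and rewrites the second as a telescoping sum.

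The closest later work is by Maity and Mai [3], who use moment recursions to study a family of estimators for general increment sequences. For the running sum with independent interceptions, they record the exact mean and variance of the error [3, Sec. III-B]. These two formulas imply the protection bound, and this is the shortest earlier route that we know. Related recursions appear in [4] for federated learning.

Quantizers with shrinking ranges were developed for consensus in [5]–[7]. The design in [1] adapts that of [7].

### B. Motivation and Contribution

The proofs above track how all the interceptions contribute to the second moment of the error. The constant in the protection bound, however, involves only the first message. We therefore keep the first interception random and average out the others. The resulting conditional mean takes at most two values, and its mean square is exactly the desired bound. The only inequality used is the conditional Jensen inequality, applied as in the classical Rao–Blackwell argument.

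Our contributions are as follows. First, we prove [1, Thm. 7] with the same constants and for the same running-sum adversary, using no moment recursion, matrix, or variance formula. Second, the proof dispenses with the bit-rate condition and with mutual independence of the later interceptions. It thus applies where the variance formula of [3] is false. Third, as a complement, we give a counterexample to the separate convergence statement [1, Thm. 6] and prove a replacement with a different quantizer. The proof of protection does not depend on this third part.

Section II describes the algorithm, and Section III the adversaries. Section IV states the main result. Section V treats convergence, and Section VI concludes. The proofs are collected in the Appendix.

## II. Background and Preliminaries

### A. Linear Consensus

There are $N\ge2$ agents with scalar states. Agent $i$ listens to a set $\mathcal N_i$ of other agents, with weights $\kappa_{ij}\ge0$ satisfying $\sum_{j\in\mathcal N_i}\kappa_{ij}\le1$. Let $L$ be the row-stochastic matrix whose off-diagonal entries are $\kappa_{ij}$ for $j\in\mathcal N_i$ and zero otherwise. The classical protocol is $x(k+1)=Lx(k)$. The vector $x_0$ of initial values is fixed and has entries $x_{i0}\in(x_{\min},x_{\max})$. We write $\|\cdot\|$ for the Euclidean norm.

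### B. Consensus with Quantized Innovations

A superscript $q$ denotes the decoded output of a deterministic quantizer, which may vary with the agent, the time and the past messages. In the BICC algorithm, agent $i$ sets $\xi_i(-1)=x_{i0}$ and $x_i(0)=\xi_i^q(-1)$. At each time $k\ge0$, it broadcasts
$$m_i(k)\triangleq\xi_i^q(k-1)$$
and then computes
$$\xi_i(k)=\sum_{j\in\mathcal N_i}\kappa_{ij}\big(\hat x_j^i(k)-x_i(k)\big),\qquad x_i(k+1)=x_i(k)+\xi_i^q(k).$$
Here $\hat x_j^i(k)$ is the sum of the messages received from agent $j$ up to time $k$. By construction, each state is the sum of the messages sent so far:
$$x_i(k)=\sum_{t=0}^k m_i(t),\qquad m_i(0)=x_i(0).\tag{1}$$
In particular, $\hat x^i_j(k)=x_j(k)$ and $\xi(k)=(L-I)x(k)$. The unquantized algorithm is the special case $\xi^q=\xi$.

## III. Consensus in the Presence of Adversaries

### A. Eavesdropping Model

Adversary $i$ listens to agent $i$. Let $\mu_i(t)=1$ if it intercepts the message sent at time $t$, and let $\mu_i(t)=0$ otherwise. As in [1], a successful interception delivers the decoded value $m_i(t)$, and the adversary's estimate and error are
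$$\hat x_i^{\rm ad}(k)=\sum_{t=0}^k\mu_i(t)m_i(t),\qquad e^{\rm ad}(k)=x(k)-\hat x^{\rm ad}(k).\tag{2}$$
The adversaries are passive, so the states and messages are not random.

In [1], the variables $\mu_i(0),\mu_i(1),\dots$ are i.i.d. Bernoulli with parameter $\gamma\in(0,1)$. We use only the following consequence: for all $i$ and all $t\ge1$,
$$\mathbb P\big(\mu_i(0)=1\big)=\gamma,\qquad \mathbb P\big(\mu_i(t)=1\mid\mu_i(0)\big)=\gamma.\tag{3}$$

### B. $\epsilon$-Protection

**Definition 1** ([1]). Let $\epsilon>0$. The algorithm is $\epsilon$-*protected* for a given initial state if there is a constant $c>0$ such that
$$\mathbb E\|e^{\rm ad}(k)\|^2\ge\epsilon\|x(k)\|^2+c\qquad\text{for all }k\ge0.$$

## IV. Protection of Innovation-Based Communication

**Theorem 1 (Main Result).** Let the agents run BICC with any deterministic quantizers, and let the adversaries satisfy (2) and (3). Then, for all $k\ge0$,
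$$\mathbb E\|e^{\rm ad}(k)\|^2\ \ge\ (1-\gamma)^2\|x(k)\|^2+\gamma(1-\gamma)\|x(0)\|^2.\tag{4}$$
Hence BICC is $(1-\gamma)^2$-protected, with $c=\gamma(1-\gamma)\|x(0)\|^2$, whenever $x(0)\ne0$.

*Proof.* See Appendix A. ∎

Choosing the quantizers and bit-rate of [1] gives [1, Thm. 7], and choosing $\xi^q=\xi$ gives its unquantized version [1, Thm. 5]. If the states converge, letting $k\to\infty$ in (4) gives the asymptotic bound in terms of their limit.

**Remark 1.** At $k=0$, both sides of (4) equal $(1-\gamma)\|x(0)\|^2$, so $c$ cannot be increased. If $x(0)=0$, then $e^{\rm ad}(0)=0$ and Definition 1 fails for every $\epsilon$. The condition $x(0)\ne0$ is therefore necessary. It is implicit in [1], whose proof ends with the same constant $c$.

**Remark 2.** Under full independence, the variance of $e_i^{\rm ad}(k)$ is $\gamma(1-\gamma)\sum_{t\le k}m_i(t)^2$ [3]. This formula can fail under (3). For example, suppose that one fresh coin toss decides all interceptions after the first. The variance is then $\gamma(1-\gamma)\big[x_i(0)^2+(x_i(k)-x_i(0))^2\big]$, and Theorem 1 still applies.

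**Remark 3.** The estimator (2) is motivated in [1] as a conditional mean, but the bound proved there concerns (2) itself. The bound cannot hold for all estimators. Take $(x_{\min},x_{\max})=(4,6)$ and $\gamma=1/2$, as in the simulations of [1], so that $x(0)\in(4,6)^N$. Every estimate with values in $[4,6]^N$ satisfies
$$\|e^{\rm ad}(0)\|^2<4N<(1-\gamma)^2\|x(0)\|^2.$$
This includes the conditional mean under any prior on the initial range.

## V. Consensus with Limited Data-Rate

Theorem 1 holds whether or not the agents reach agreement, so the quantizer may be designed for convergence alone.

In this section we assume that $1$ is a simple eigenvalue of $L$ and that the largest modulus $\lambda$ of the other eigenvalues is less than $1$. Let $w\ge0$ satisfy $w^{\mathsf T}L=w^{\mathsf T}$ and $w^{\mathsf T}\mathbf 1=1$. Put $J=\mathbf 1w^{\mathsf T}$ and $M=\max\{|x_{\min}|,|x_{\max}|\}$. We use the convention $0^0=1$.

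To quantize with $b\ge1$ bits on an interval of length $\beta$, we divide it into $2^b$ equal cells and return the midpoint of the cell nearest to the input. The output always lies in the interval. If the input also lies there, the error is at most $2^{-b-1}\beta$. Both designs below quantize the initial values on $[x_{\min},x_{\max}]$.

### A. The Original Quantizer

In [1], the interval used at time $k\ge1$ is centered at $m_i(k-1)$ and has length $\beta(k)$. With $\theta=2^{-b}\sqrt N$, the lengths are $\beta(0)=x_{\max}-x_{\min}$, $\beta(1)=3M$, and, for $k\ge1$,
$$\beta(k+1)=3\theta\beta(k)+4\theta\sum_{\ell=0}^{k-1}\lambda^{k-1-\ell}\beta(\ell)+8\sqrt N M\lambda^{k-1}.\tag{5}$$
Theorem 6 of [1] asserts consensus provided that, for some $\eta\in(\lambda,1)$,
$$2^b=\sqrt N\,\frac{4+3(\eta-\lambda)}{\eta(\eta-\lambda)}.\tag{6}$$
Its proof relies on [1, Lemma 3], where the spectral radius of $L-J$ is used as a bound on its norm. That step can fail when $L$ is not normal, and so can the conclusion.

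**Proposition 1.** There are a strongly connected network of four agents and an initial state such that, for all sufficiently large $b$, condition (6) holds for some $\eta\in(\lambda,1)$, but BICC with the quantizer (5) diverges.

*Proof.* See Appendix B. ∎

### B. A Quantizer Centered at Zero

We use geometrically shrinking ranges, in the manner of [5], [6]. Fix $\eta\in(\lambda,1)$ and define
$$g_t=\|(L-I)L^t\|_\infty,\qquad G=\sum_{t\ge0}g_t\,\eta^{-t-1},\qquad r=2GM,$$
where $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. The series converges by Gelfand's formula, because $(L-I)L^t=(L-I)(L-J)^t$ and $L-J$ has spectral radius $\lambda<\eta$.

**Theorem 2.** For $k\ge0$, let $\xi_i(k)$ be quantized with $b$ bits on $[-r\eta^k,r\eta^k]$. If $2^b\ge2G$, then $x(k)\to a\mathbf 1$ for some $a$ satisfying
$$|a-w^{\mathsf T}x_0|\le2^{-b}M\Big(1+\frac{2G}{1-\eta}\Big).$$
If $L$ is normal, then (6) implies $2^b\ge2G$.

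*Proof.* See Appendix C. ∎

For $x(0)\neq0$ and adversaries satisfying (2) and (3), Theorems 1 and 2 together give $(1-\gamma)^2$-protected consensus. When $L$ is normal, the bit-rate of [1] suffices. For general $L$, our rate condition involves $G$, and not only $N$ and $\lambda$.

## VI. Conclusion

Protection against a running-sum eavesdropper follows from two facts: the messages add up to the state, and the outcome of the first interception does not change the odds of any later one. The network, the quantizer and the bit-rate play no part in this argument. They matter for convergence, which can be established separately.

## Appendix A: Proof of Theorem 1

Fix $i$ and $k$. By (1) and (2), $e_i^{\rm ad}(k)=\sum_{t=0}^k(1-\mu_i(t))m_i(t)$. The messages after the first add up to $x_i(k)-x_i(0)$. Given $\mu_i(0)$, each of them is missed with probability $1-\gamma$, by (3). Hence
$$\begin{aligned}
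\mathbb E\big[e_i^{\rm ad}(k)\mid\mu_i(0)\big]&=(1-\mu_i(0))\,x_i(0)+(1-\gamma)\big(x_i(k)-x_i(0)\big)\\
&=(1-\gamma)\,x_i(k)+(\gamma-\mu_i(0))\,x_i(0).
\end{aligned}$$
The variable $\gamma-\mu_i(0)$ has mean $0$ and mean square $\gamma(1-\gamma)$. Jensen's inequality therefore gives
$$\mathbb E\big[e_i^{\rm ad}(k)^2\big]\ge\mathbb E\Big[\mathbb E\big[e_i^{\rm ad}(k)\mid\mu_i(0)\big]^2\Big]=(1-\gamma)^2x_i(k)^2+\gamma(1-\gamma)x_i(0)^2.$$
Summing over $i$ proves (4). ∎

## Appendix B: Proof of Proposition 1

Take $(x_{\min},x_{\max})=(-4,4)$, $x_0=(1,1,-1,-1)^{\mathsf T}$ and
$$L=\frac12\begin{bmatrix}1&1&0&0\\0&0&1&1\\1&1&0&0\\0&0&1&1\end{bmatrix}.$$
Since $L^2=\frac14\mathbf 1\mathbf 1^{\mathsf T}$, the network is strongly connected and $\lambda=0$. Condition (6) becomes $2^b=2(4+3\eta)/\eta^2$, which has a solution $\eta\in(0,1)$ for every $b\ge4$. From (5), we have $\beta(1)=12$, $\beta(2)=64+68\theta$, and
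$$\beta(k+1)=3\theta\beta(k)+4\theta\beta(k-1),\qquad k\ge2.$$

Let $b\to\infty$, so that $\theta\to0$. Then $m(0)=x(0)\to x_0$ and $\xi(0)\to(0,-2,2,0)^{\mathsf T}$. Thus $\|\xi(0)-m(0)\|_\infty\to3<\beta(1)/2$, and the inputs lie in their intervals for large $b$. It follows that
$$m(1)\to(0,-2,2,0)^{\mathsf T},\qquad x(1)\to(1,-1,1,-1)^{\mathsf T},\qquad \xi(1)\to(-1,1,-1,1)^{\mathsf T}.$$
Likewise, $\|\xi(1)-m(1)\|_\infty\to3<32\le\beta(2)/2$, so $m(2)\to(-1,1,-1,1)^{\mathsf T}$.

Put $S_K=\sum_{k=3}^K\beta(k)$. Summing the recursion for $\beta$ gives $S_K\le7\theta\big(\beta(1)+\beta(2)+S_K\big)$. Therefore $\sup_KS_K\to0$ as $b\to\infty$. Every output lies in its interval, so $|m_i(k)-m_i(k-1)|\le\beta(k)/2$.

Consequently, for all sufficiently large $b$, we have $m_1(k)\le-\frac12$ and $m_2(k)\ge\frac12$ for every $k\ge2$. By (1), $x_1(k)\to-\infty$ and $x_2(k)\to+\infty$. ∎

## Appendix C: Proof of Theorem 2

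Let $\delta(k)=\xi^q(k)-\xi(k)$. Then $x(k+1)=Lx(k)+\delta(k)$, and so
$$\xi(k)=(L-I)L^kx(0)+\sum_{t=0}^{k-1}(L-I)L^{k-1-t}\delta(t).$$
We show by induction that $\|\xi(k)\|_\infty\le r\eta^k$. If this holds at all times $t<k$, then $\|\delta(t)\|_\infty\le2^{-b}r\eta^t$ at those times. Since $\|x(0)\|_\infty\le M$ and $g_k\le G\eta^k$, we obtain
$$\|\xi(k)\|_\infty\le g_kM+2^{-b}r\sum_{t=0}^{k-1}g_{k-1-t}\,\eta^t\le\big(GM+2^{-b}Gr\big)\eta^k\le r\eta^k.$$
The case $k=0$ is included, with an empty sum.

The increments $\xi^q(k)$ have maximum norm at most $r\eta^k$, so $x(k)$ converges. Since $(L-I)x(k)=\xi(k)\to0$, the limit has the form $a\mathbf 1$. Multiplying the state recursion by $w^{\mathsf T}$ gives $a=w^{\mathsf T}x(0)+\sum_{t\ge0}w^{\mathsf T}\delta(t)$. The entries of $w$ are nonnegative and sum to one, and $\|x(0)-x_0\|_\infty\le2^{-b}M$. Hence
$$|a-w^{\mathsf T}x_0|\le2^{-b}M+\frac{2^{-b}r}{1-\eta},$$
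which is the stated bound.

Finally, suppose that $L$ is normal. Then $(L-I)L^t$ is normal, and its eigenvalues have modulus at most $2\lambda^t$. Its spectral norm is thus at most $2\lambda^t$, so $g_t\le2\sqrt N\lambda^t$. Summing gives $2G\le4\sqrt N/(\eta-\lambda)$, which is smaller than the right side of (6). ∎
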